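\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\defeq}{\doteq}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Proper Scoring Rules Fail\\ in Performative Binary Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{chan2022} showed that, in two models where forecasts move the probability of an event, strictly proper scoring rules reward misreporting even when the expert is audited. We give one short proof for both models, directly from the definition of properness. It uses no auxiliary result on scoring rules and does not require the rule to be differentiable or continuous.
\end{abstract}

\section{Introduction}
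People act on forecasts, and their actions can change the event being forecast. An expert who is paid for accuracy may therefore prefer a report that makes the event easier to predict.

\citet{chan2022} studies this incentive for a binary event with probability $p$. The expert is paid by a strictly proper scoring rule and is fined if an audit detects a misreport. The main result of that paper, its Propositions 1 and 2, says that under either of two models of influence, reporting $p$ is not even locally optimal when $p \notin \{0, 0.5, 1\}$.

The original proof differentiates the reward separately for each model. It imports a differential identity and a monotonicity property from \citet{neyman2021}, and the second model takes a page of algebra. The shortest later route that we know is the gradient formula of \citet{oesterheld2023}, which rests on the representation of proper scoring rules by convex functions. Both routes assume that the rule is differentiable, although the two propositions are stated for all strictly proper rules.

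We show that \textbf{(1) one inequality, the definition of properness rearranged, settles both models together}, and \textbf{(2) it does so for every strictly proper rule}. The idea is that a misreport of order $t$ loses only $o(t)$ in accuracy and fines, while its influence on the event earns a positive multiple of $t$.

\section{Formal Model}
We recall the model of \citet{chan2022}. Throughout, $p$ is the probability of the event before any forecast, and $x, y$ denote forecasts.

\subsection{Two Models of Performativity}
A forecast $x$ changes the probability from $p$ to $\phi(x)$. The \textit{drift} model $\phi_1$ pulls the probability towards the forecast, and the \textit{reversion} model $\phi_2$ pulls it towards $0.5$:
\begin{align*}
    \phi_1(x) &\defeq p + \alpha (x - p), && \alpha \in [0, 1],\\
    \phi_2(x) &\defeq p + \psi(x)(0.5 - p), && \psi(x) \defeq 4(x - 0.5)^2.
\end{align*}

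\subsection{Auditing}
The expected fine is $c D_F(x, p)$, where $c > 0$, the function $F$ is twice differentiable and strictly convex, and
\begin{align*}
    D_F(x, p) \defeq F(x) - F(p) - F'(p)(x - p).
\end{align*}
We need only that $D_F(x, p) = o(|x - p|)$ as $x \to p$, which is the definition of $F'(p)$.

\subsection{Expected Reward}
A scoring rule $f$ pays $f(x)$ if the event occurs and $f(1 - x)$ if it does not. It is real-valued on $(0, 1)$. We never evaluate it at the endpoints, so the logarithmic rule is allowed. If the event has probability $s$, the expected score is
\begin{align*}
    S(x, s) \defeq s f(x) + (1 - s) f(1 - x).
\end{align*}
\begin{definition}
The rule $f$ is strictly proper if $S(x, x) > S(y, x)$ whenever $y \neq x$.
\end{definition}
With performativity and audits, the expert's expected reward is
\begin{align*}
    r_\phi(x) \defeq S(x, \phi(x)) - c D_F(x, p).
\end{align*}
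The rule is \textit{incentive-compatible} under $\phi$ if $p$ is the unique maximizer of $r_\phi$.

\section{Proper Scoring Rules Reward Small Misreports}
The following statement combines Propositions 1 and 2 of \citet{chan2022}.

\begin{proposition}\label{prop:main}
Let $f$ be any strictly proper scoring rule and let $p \in (0, 1) \setminus \{0.5\}$. If $\phi = \phi_1$ with $\alpha \neq 0$, or if $\phi = \phi_2$, then $p$ is not a local maximizer of $r_\phi$.
\end{proposition}
\begin{proof}
Let $L(x) \defeq S(p, p) - S(x, p)$ be the ordinary loss from reporting $x$, and let $g(x) \defeq f(x) - f(1 - x)$ be the expert's stake in the event. Then
\begin{align}\label{eq:split}
    S(x, s) = S(p, p) - L(x) + (s - p) g(x),
\end{align}
so strict properness reads
\begin{align}\label{eq:proper}
    L(x) - L(y) < (x - p)\bigl(g(x) - g(y)\bigr) \qquad \text{for distinct } x, y \in (0, 1).
\end{align}
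Adding \eqref{eq:proper} to its copy with $x$ and $y$ exchanged gives $0 < (x - y)(g(x) - g(y))$, so $g$ is strictly increasing. Put $d \defeq p - 0.5$. Since $g(0.5) = 0$, we have $d\, g(p) > 0$.

Now consider the report $x = p + tv$ as $t \downarrow 0$, with $v = d$ under drift and $v = -d$ under reversion. To bound its loss, pass through $y = p + t^2 v$. Adding \eqref{eq:proper} for the pairs $(x, y)$ and $(y, p)$ gives
\begin{align}\label{eq:loss}
    0 < L(x) < tv \bigl(g(x) - g(y)\bigr) + t^2 v \bigl(g(y) - g(p)\bigr) = o(t),
\end{align}
because $g(x)$ and $g(y)$ tend to the same finite one-sided limit of the monotone function $g$.

In both models $\phi(x) - p$ is a nonnegative multiple of $v$, namely $\alpha t v$ or $\psi(x) v$. As $g$ is increasing, it follows that $(\phi(x) - p) g(x) \geq (\phi(x) - p) g(p)$. By \eqref{eq:split} and \eqref{eq:loss},
\begin{align*}
    r_\phi(x) - r_\phi(p) &= (\phi(x) - p) g(x) - (\phi(p) - p) g(p) - L(x) - c D_F(x, p)\\
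        &\geq \bigl(\phi(x) - \phi(p)\bigr) g(p) - o(t).
\end{align*}
Finally, $\phi_1(x) - \phi_1(p) = \alpha t d$, and $\psi(x) = (1 - t)^2 \psi(p)$ under reversion, so that $\phi_2(x) - \phi_2(p) = (2t - t^2) \psi(p) d$. Since $d\, g(p) > 0$, in either case $r_\phi(x) > r_\phi(p)$ for all small $t > 0$.
\end{proof}

Thus no strictly proper rule is incentive-compatible at such a $p$, however large the fine $c$. The proof also identifies a profitable misreport: the expert should move away from $0.5$ under drift and towards $0.5$ under reversion. Either move leaves the resulting probability further from $0.5$ than a truthful report would.

\section{Two Examples}
This section illustrates the argument and is not needed for Proposition~\ref{prop:main}.

\subsection{Quadratic: $f(x) = -(1 - x)^2$}
Here $L(x) = (x - p)^2$ and $g(x) = 2x - 1$. If $D_F(x, p) = \frac{q}{2}(x - p)^2$, then \eqref{eq:split} gives
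\begin{align*}
    r_{\phi_1}(p + h) - r_{\phi_1}(p) = \alpha (2p - 1) h - \tfrac{1}{2}(qc + 2 - 4\alpha) h^2.
\end{align*}
Taking $h = td$ shows that our lower bound for drift is exact to first order. If $qc + 2 > 4\alpha$, the parabola is concave, and the optimal report is the point of $[0, 1]$ nearest to $p + \alpha(2p - 1)/(qc + 2 - 4\alpha)$. This recovers Proposition 3 of \citet{chan2022}.

\subsection{Quadratic with Jumps}
Strict properness does not imply continuity. Let
\begin{align*}
    f(x) = -(1 - x)^2 + \mathbf{1}[x > 3/4] - 3 \cdot \mathbf{1}[x < 1/4].
\end{align*}
The indicators add $(4s - 3)\mathbf{1}[x > 3/4] + (1 - 4s)\mathbf{1}[x < 1/4]$ to the quadratic rule's expected score. This addition is maximized at $x = s$, so $f$ is strictly proper.

\textbf{Would a stationarity argument cover this rule?} Not at $p = 3/4$. There $r_{\phi_1}$ has left slope $\alpha/2$ and right slope $9\alpha/2$, so it has no derivative when $\alpha \neq 0$.

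\textbf{Why does the proof pass through a second report $y$?} If $g$ is continuous at $p$, one use of \eqref{eq:proper} is enough, since $L(x) < (x - p)(g(x) - g(p)) = o(t)$. In this example $g$ jumps by $4$ immediately to the right of $p = 3/4$, and that bound is of order $t$. The intermediate report crosses the jump in a step of order $t^2$, which makes its contribution negligible.

\section{Related Work}
The model and the statement of Proposition~\ref{prop:main} are due to \citet{chan2022}, who also observed the directions of the misreports for three standard rules and noted that constant rules are incentive-compatible. \citet{perdomo2020} set out the general framework of performative prediction, and \citet{boeken2025} prove an impossibility result for conditional forecasts.

The closest later work is \citet{oesterheld2023}. They start from the convex representation of proper scoring rules \citep{savage1971,gneiting2007}. Lemma 1 of their supplement then shows, in our notation and assuming differentiability, that $S(x, \phi(x))$ has derivative $g'(x)(\phi(x) - x) + \phi'(x) g(x)$. Checking the signs of these two terms proves Proposition~\ref{prop:main} for differentiable rules, and the last paragraph of our proof is a finite-difference counterpart of that check. Our saving is that we need neither the representation theorem nor a derivative of the rule. Their Proposition 1 assumes no smoothness, but it asserts only that each rule fails for some map $\phi$, whereas here the maps are prescribed.

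Equation~\eqref{eq:split} treats performativity as a side payment added to a proper score. \citet{boutilier2012} studies experts with such side payments. \citet[Lemma 3.1]{loven2026} record the corresponding first-order argument for smooth scores and continuously differentiable payments. Our payment $(\phi(x) - p) g(x)$ need not be continuous.

The individual ideas in the proof are classical. Adding two incentive constraints to obtain monotonicity is standard in mechanism design \citep{myerson1981}. That a small departure from an optimum costs nothing to first order is the envelope principle, as used for instance by \citet{akerlof1985}. For nonsmooth rules, $L(x) = o(|x - p|)$ also follows from the convex representation together with the one-sided continuity of one-sided derivatives \citep[Theorem 24.1]{rockafellar1970}. The two-step bound \eqref{eq:loss} replaces both of these results.

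\section{Conclusion}
We proved the impossibility result of \citet{chan2022} for drift and reversion at once, without regularity assumptions on the scoring rule. The properness inequality shows both that the expert's stake increases with the report and that small misreports lose nothing to first order. The result follows from these two facts.

The argument has three limitations. First, it is local, so in general it does not locate the optimal report. Second, it needs the expected fine to be $o(|x - p|)$, and does not apply to a fine proportional to $|x - p|$. Third, it uses the ordering of forecasts on a line, and we have not treated events with more than two outcomes.

\end{document}
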